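# A Frequency Domain Bootstrap Based on the Periodogram Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting variance of a spectral mean statistic contains a fourth order cumulant term. Frequency domain bootstrap methods that reproduce this term obtain it from outside the periodogram, for instance from subsamples or time domain residuals. We show that the periodogram itself contains it. We construct a bootstrap that sees a series of length $n$ only through its periodogram at $N$ equally spaced frequencies. It is consistent for spectral means and ratio statistics of general stationary processes as soon as $N\ge 2n-o(n)$. It estimates the limiting distribution with an error of order $\ell_n^{-1/2}$, where $\ell_n=1+\log(n/\max(2n-N,1))$. We prove a matching lower bound for all procedures defined by boundedly many polynomial inequalities of bounded degree in the ordinates. Within this class, twofold oversampling is the exact threshold for consistency, and $(\log n)^{-1/2}$ is the best rate even if the periodogram is known at every frequency.

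## 1. Introduction

The appeal of bootstrapping in the frequency domain is that a dependent sample $X_1,\dots,X_n$ can be exchanged for a simpler object, its periodogram
$$I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-i\lambda t}\Big|^2 .$$
Its ordinates at the Fourier frequencies are nearly independent. The multiplicative bootstrap studied by Franke and Härdle (1992) and Dahlhaus and Janas (1996) treats them as exactly independent. It therefore misses the part of the variance of an integrated periodogram that comes from fourth order cumulants, and it fails already for sample autocovariances.

Several repairs are known. Kreiss and Paparoditis (2003, 2012) treat linear processes by means of autoregressive residuals or a time domain estimate of the kurtosis. Meyer, Paparoditis and Kreiss (2018), whose paper is our starting point, reach general stationary processes by convolving periodograms of subsamples. Yu, Kaiser and Nordman (2023) weakened their conditions. The method has been carried over to multivariate series (Meyer and Paparoditis, 2023), Whittle estimators (Kreiss and Paparoditis, 2023), spatial data (Bera, Nordman and Bandyopadhyay, 2025) and functional series (Rademacher, Kreiss and Paparoditis, 2026). The missing term can also be estimated with the help of the phases of the Fourier transform, as in Keenan (1987) and Subba Rao (2018).

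All these methods use information that is lost in passing to $I_n$. The loss is substantial. Reflecting zeros of $\sum_tX_tz^t$ in the unit circle typically produces exponentially many series with the same periodogram; see Beinert and Plonka (2015). This leaves a basic question: can a bootstrap that uses only the periodogram be valid for general stationary processes, and if so, how accurate can it be?

We show that such a bootstrap exists. The fourth order information lies in the sample autocovariances at lags close to $n$, which are convolutions of the two ends of the series. These lags are outside the range of the usual theory for growing lags, such as that of Xiao and Wu (2014). Each geometric scale of the distance from $n$ supplies one noisy observation on the variance of interest. A grid of $N$ frequencies leaves of the order of $\ell_n$ such scales free of aliasing, which gives the rate $\ell_n^{-1/2}$.

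We then show that no algebraic procedure, in the sense of Definition 4.3, does better. Lower bounds for polynomial statistics are the subject of the low-degree method; see Kunisky, Wein and Bandeira (2019). Diakonikolas, Kane, Liu and Pittas (2025) obtained bounds for polynomial threshold tests in a different model. Our passage from smooth functions to thresholds follows the smoothing argument of Mossel, O'Donnell and Oleszkiewicz (2010). The main new tool is a Markov type inequality for polynomials in all sample autocovariances, with a constant that does not depend on $n$. We know of no earlier version of either the upper or the lower bound.

Section 2 introduces the statistics and the frequency grids. Section 3 describes the procedure, and Section 4 states its validity and optimality. Section 5 discusses the practical meaning and the limits of the results. The proofs are in the Appendix.

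## 2. Spectral Means and the Oversampled Periodogram

Let $(X_t)_{t\in\mathbb Z}$ have autocovariance function $\gamma$, spectral density $f$ and fourth order cumulant spectral density $f_4$. For $\varphi:[-\pi,\pi]\to\mathbb R$ put
$$M(\varphi,g)=\int_{-\pi}^{\pi}\varphi g\,d\lambda,\qquad R(\varphi,g)=\frac{M(\varphi,g)}{M(1,g)},\qquad \varphi_h=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\lambda)\cos(h\lambda)\,d\lambda .$$
We want to estimate the distributions of
$$L_n=\sqrt n\,\big(M(\varphi,I_n)-M(\varphi,f)\big),\qquad L_{n,R}=\sqrt n\,\big(R(\varphi,I_n)-R(\varphi,f)\big).$$
The choice $\varphi=\cos(h\,\cdot)$ gives sample autocovariances and autocorrelations.

**Assumption 1.**

(i) $(X_t)$ is real, strictly stationary and absolutely regular, with mean zero, finite eighth moments and $\inf f>0$. Its cumulants of orders $2,\dots,8$ are absolutely summable. For $r=2,4$,
$$\sum_{h_1,\dots,h_{r-1}}(1+|h_1|+\dots+|h_{r-1}|)\,|\mathrm{cum}(X_0,X_{h_1},\dots,X_{h_{r-1}})|<\infty .$$

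(ii) $\varphi$ has bounded variation.

These conditions are close to those of Meyer et al. (2018), and no mixing rate is required. Under standard weak dependence conditions,
$$L_n\xrightarrow{d}\mathcal N(0,\tau^2),\qquad \tau^2=\tau^2(\varphi)=\tau_1^2(\varphi)+\tau_2(\varphi),\tag{2.1}$$
where
$$\tau_1^2=2\pi\int\varphi(\lambda)\big(\varphi(\lambda)+\varphi(-\lambda)\big)f(\lambda)^2d\lambda,\qquad \tau_2=2\pi\iint\varphi(\lambda)\varphi(\mu)f_4(\lambda,\mu,-\mu)\,d\lambda\,d\mu .$$
Both are bounded quadratic forms on $L^2$ that depend only on the even part of $\varphi$. For trigonometric polynomials,
$$\tau^2(\varphi)=\sum_{h,h'}\varphi_h\varphi_{h'}\sum_r\mathrm{Cov}(X_0X_h,X_rX_{r+h'}).\tag{2.2}$$
Replacing the covariance by the fourth cumulant gives $\tau_2$. Up to a factor $1+o_P(1)$, the ratio statistic $L_{n,R}$ is the statistic $L_n$ with weight $\varphi_R=(\varphi-R(\varphi,f))/M(1,f)$.

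The data available to our procedures are
$$\mathbf I_{n,N}=\big(I_n(2\pi j/N)\big)_{j=0,\dots,N-1},\qquad N=N(n)\ge n .$$
Write $S_h=\sum_{t=1}^{n-h}X_tX_{t+h}$, with $S_h=0$ for $h\ge n$. Fourier inversion gives
$$\frac{2\pi n}{N}\sum_{j=0}^{N-1}I_n(2\pi j/N)\cos(2\pi jh/N)=S_h+S_{N-h},\qquad 0\le h<N.\tag{2.3}$$
For $N\ge2n-1$ the data therefore determine $I_n$ at all frequencies. Define
$$a_n=\max(2n-N,1),\qquad \ell_n=1+\log(n/a_n).$$
Then $\ell_n\to\infty$ if and only if $\liminf N/n\ge2$.

With $A_s=X_{1+s}$ and $B_t=X_{n-t}$, the sums at the largest lags are
$$Y_m:=S_{n-1-m}=\sum_{s,t\ge0,\ s+t=m}A_sB_t .\tag{2.4}$$
By (2.3), $Y_m$ is a linear function of $\mathbf I_{n,N}$ whenever $m\ge a_n$.

**Example 2.1.** Let the $X_t$ be i.i.d. with variance one, and let $m<m'<n/2-1$. Expanding (2.4) gives
$$\mathrm{Cov}(Y_m^2,Y_{m'}^2)=2(m+1)(EX_1^4-1).$$
The last factor is $\tau^2$ for the sample variance. If $m$ and $m'$ are of order $b$, each such correlation is only of order $1/b$. A block of length $b$ contains of the order of $b^2$ pairs, however, so together they affect the variance of a block sum at leading order. $\square$

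## 3. The frequency domain bootstrap procedure

The following algorithm rescales the multiplicative bootstrap, as does the hybrid method of Meyer et al. (2018). The new part is the way in which the scale is found.

**Periodogram bootstrap with a far lag correction**

1. Compute an even spectral density estimator $\widehat f_n$ from $\mathbf I_{n,N}$. Let $U_1^*,U_2^*,\dots$ be i.i.d. standard exponential, $U_{-j}^*=U_j^*$ and $\lambda_j=2\pi j/n$. Put
$$V_n^*=\frac{2\pi}{\sqrt n}\sum_{1\le|j|\le n/2}\varphi(\lambda_j)\widehat f_n(\lambda_j)(U_j^*-1),\qquad \widehat\tau_1^2=\mathrm{Var}^*(V_n^*).$$

2. Let $K=\lfloor\ell_n/5\rfloor$ and $b_j=16^j2^Ka_n$ for $j=1,\dots,K$. Define the weights
$$w_b=\mathbf 1_{[b,2b)}-2\cdot\mathbf 1_{[2b,3b)}+\mathbf 1_{[3b,4b)} .$$

3. Obtain the $Y_m$ from (2.3). For a function $\psi$, define
$$Q_b(\psi)=b^{-3/2}\sum_{|h|\le K}\psi_h\sum_mw_b(m)Y_mY_{m+h}.$$

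4. With $\widehat\psi=\varphi/(2\pi\widehat f_n)$, set
$$\widehat\tau^2=\frac1{2K}\sum_{j=1}^KQ_{b_j}(\widehat\psi)^2-20\,\widehat\tau_1^2,\qquad \widehat\tau=\max(\widehat\tau^2,0)^{1/2}.\tag{3.1}$$
Estimate the distribution of $L_n$ by the conditional distribution of $\widetilde V_n^*=(\widehat\tau/\widehat\tau_1)V_n^*$.

For $L_{n,R}$, run the same steps with $(\varphi-R(\varphi,\widehat f_n))/M(1,\widehat f_n)$ in place of $\varphi$. If a denominator vanishes, the output may be defined arbitrarily. $\square$

**Remark 3.1.** Suppose $\ell_n\to\infty$. The statistic $Q_{b_j}$ uses $Y_m$ only for $b_j/2\le m<5b_j$. We have $b_1/2\ge a_n$ and $b_K=32^Ka_n\le e^{0.7\ell_n}a_n=o(n)$. Hence, for large $n$, the procedure is a function of $\mathbf I_{n,N}$. $\square$

**Remark 3.2.** The identity $\sum_mm\,w_b(m)=0$ makes centering of $Q_b$ unnecessary. The identity $\sum_mw_b(m)=0$ makes different scales asymptotically uncorrelated. In $\mathrm{Var}(Q_b)$, each end of the series contributes $\tau^2$, and their interaction contributes $40\tau_1^2$. This explains (3.1). $\square$

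## 4. Bootstrap Validity and Optimality

### 4.1. Validity

**Assumption 2.** $\ell_n\to\infty$ and $\sup_\lambda|\widehat f_n(\lambda)-f(\lambda)|=O_P(1/\log n)$.

An example is the Bartlett estimator with truncation lag $\lfloor n^{1/4}\rfloor$. Under Assumption 1 its uniform error is $O_P(n^{-1/4})$, and by (2.3) it is computable from $\mathbf I_{n,N}$ for large $n$.

The first lemma describes the statistics $Q_b$ when the two ends are independent. Put $v(\varphi)=2\tau^2(\varphi)+40\tau_1^2(\varphi)$.

**Lemma 4.1.** *Let Assumption 1(i) hold. In the convolution (2.4), let $(A_s)$ and $(B_t)$ be independent and distributed as $(X_s)$ and $(X_{-t})$. Let $\psi$ be an even trigonometric polynomial of degree at most $K$, where $K\ge1$, with $\|\psi\|_2\le1$. Suppose $b\ge2K$, and either $b'=b$ or $b'\ge16b$. Then, with $Q_b=Q_b(\psi)$ and $C$ depending only on the process,*

(i) $|EQ_b|\le CK^2/\sqrt b$,

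(ii) $|\mathrm{Cov}(Q_b,Q_{b'})-\mathbf 1_{\{b=b'\}}v(2\pi f\psi)|\le CK^2/b$,

(iii) $|\mathrm{cum}(Q_b,Q_b,Q_{b'},Q_{b'})|\le CK^2/b$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\tau^2>0$. Then*

(i) $\widehat\tau^2=\tau^2+O_P(\ell_n^{-1/2})$,

(ii) $\sup_x|P^*(\widetilde V_n^*\le x)-\Phi(x/\tau)|=O_P(\ell_n^{-1/2})$,

(iii) *if (2.1) holds, then* $\sup_x|P^*(\widetilde V_n^*\le x)-P(L_n\le x)|=o_P(1)$.

*The same assertions hold for ratio statistics, with $\varphi_R$ and $L_{n,R}$ in place of $\varphi$ and $L_n$.*

The proof also applies if one observes the ordinary periodogram $\mathbf I_{n,n}$ together with the sample autocovariances up to a lag $H_n\to\infty$, $H_n<n$. By (2.3), these determine $Y_m$ for $m<H_n$, and one replaces $a_n$ by $1$ and $\ell_n$ by $1+\log H_n$. Thus the ordinates at the Fourier frequencies and the ingredients of a lag window estimator already suffice.

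### 4.2. Optimality

**Definition 4.3.** An event has *complexity* $(p,D)$ if it is determined by the signs of $p$ polynomials of degree at most $D$ in $\mathbf I_{n,N}$. The polynomials may involve all ordinates, and their coefficients are arbitrary. A statistic $\widehat\vartheta$ has complexity $(p,D)$ if every event $\{\widehat\vartheta\le x\}$ does. A sequence of statistics is *algebraic* if one pair $(p,D)$ serves for all $n$. $\square$

The class contains polynomials of bounded degree. It also contains everything obtained from them by a bounded number of arithmetic operations, roots and comparisons, by quantifier elimination.

We use the following family of processes. Fix a lag $\nu\ge1$. Let $\xi_t(\cdot)$, $t\in\mathbb Z$, be independent standard Brownian motions, stopped on reaching $\pm1/2$. For $u\in[0,1]$, let $(X_t)$ be conditionally centered Gaussian with covariances
$$\Sigma_{tt}=1,\qquad \Sigma_{t,t+\nu}=\Sigma_{t+\nu,t}=\xi_t(u)/2,\qquad \Sigma_{st}=0\ \text{ otherwise}.\tag{4.1}$$
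Denote its law by $P_u$. The process is a stationary, $\nu$-dependent white noise with $f=1/(2\pi)$ and moments of all orders. It satisfies Assumption 1(i) and (2.1), and $P_0$ is Gaussian white noise.

Its only nonzero fourth cumulants are $\mathrm{cum}(X_t,X_t,X_{t+\nu},X_{t+\nu})=E\xi_0(u)^2/2$. Hence $\tau_1^2$ does not depend on $u$, while
$$\tau_2=(\varphi_0^2+2\varphi_\nu^2)\,E\xi_0(u)^2,\qquad c_0u\le E\xi_0(u)^2\le u .\tag{4.2}$$
Here $c_0>0$ is the probability that $\xi_0$ has not been stopped by time one.

For $s,t\in\{1,\dots,n\}$, call the distance from $s-t$ to $N\mathbb Z$ the *class* of $(s,t)$. For each class $c$ that occurs, let $E_c$ be its $n\times n$ indicator matrix and $m_c$ its number of pairs. Put
$$q_c(x)=\frac{x^\top E_cx}{2\sqrt{m_c}} .$$
The vector $\mathbf I_{n,N}$ is a linear function of $q(X)=(q_c(X))_c$.

In the next two results, $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has spectrum in $[1/2,3/2]$ and $\Sigma_{st}=0$ for $|s-t|>\nu$. The matrices (4.1) have these properties. Further, $T$ is a polynomial of degree at most $D$, and $\sigma(T)$ is the standard deviation of $T(q(X))$. Tensors carry the Euclidean norm. We assume $n\ge n_0(D)$, and $C$ depends only on $D$ and $\nu$.

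**Lemma 4.4.** *For every $j\ge1$, we have $E\|(\nabla^jT)(q(X))\|^2\le C\sigma(T)^2$.*

**Proposition 4.5.** *Let $\mathcal D=\sum_{t\le n-\nu}\beta_t\,\partial_t^2\partial_{t+\nu}^2$, where $\partial_t=\partial/\partial x_t$ and $0\le\beta_t\le1$. Then*
$$\|\mathcal D(T\circ q)(X)\|_{L^2}\le C\sqrt{\ell_n}\,\sigma(T).$$

The operator $\mathcal D$ describes the response of a statistic to a change in the fourth cumulants. For general polynomials in $X$, the corresponding factor is of order $\sqrt n$.

**Theorem 4.6.** *For all $p,D,\nu$ there are $C$ and $n_0$ such that, for $N\ge n\ge n_0$, $0\le u\le\ell_n^{-1/2}$ and every event $\mathcal E$ of complexity $(p,D)$,*
$$|P_u(\mathcal E)-P_0(\mathcal E)|\le C\big(u\sqrt{\ell_n}\big)^{1/(8D+1)} .$$

**Corollary 4.7.** *Suppose the even part of $\varphi$ is nonzero in $L^2$, and choose $\nu$ with $\varphi_0^2+\varphi_\nu^2>0$. Let $\vartheta(u)$ be the value under $P_u$ of either $\tau^2$ or a limiting quantile $\tau\Phi^{-1}(\alpha)$, where $\alpha\in(0,1)\setminus\{1/2\}$.*

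(i) *For every $(p,D)$ there is $c>0$ such that, for all large $n$, all $N\ge n$ and every $\widehat\vartheta$ of complexity $(p,D)$,*
$$\sup_{0\le u\le1}P_u\big(|\widehat\vartheta-\vartheta(u)|\ge c\,\ell_n^{-1/2}\big)\ge\tfrac13 .$$

(ii) *If $\liminf N/n<2$, every algebraic sequence of estimators is inconsistent for $\vartheta(u)$ at some fixed $u$.*

*The same holds for ratio statistics if the even part of $\varphi$ is not constant and $\nu$ is chosen with $\varphi_\nu\ne0$.*

The lower bound holds although $f$ is known on this family. With $\widehat f_n=f$, the estimator $\widehat\tau^2$ in (3.1) is a polynomial of degree four in $\mathbf I_{n,N}$. The constants in the proof of Theorem 4.2 are uniform in $u$. So $\ell_n^{-1/2}$ is the exact minimax rate of algebraic estimators over this family, and consistent ones exist if and only if $\liminf N/n\ge2$. By Theorem 4.2, the same rate is attained when $f$ is unknown and the process is general.

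## 5. Practical Issues and Scope

The procedure of Section 3 settles an existence question, and we do not recommend it for applications. Its constants are not optimized, and $K\le3$ even for $n=10^8$.

The practical conclusion comes from the lower bound. For a sample autocovariance, $\tau^2$ is the long run variance of $X_tX_{t+h}$, which can be estimated from the series at a polynomial rate. No algebraic function of the periodogram improves on a logarithmic rate. This justifies the use of additional information, such as the subsamples of Meyer et al. (2018).

Theorem 4.6 holds for every fixed complexity, but its constant grows with $D$. We have not proved a lower bound for arbitrary measurable functions of the periodogram.

## Appendix

**Proof of Lemma 4.1 (i).** Note that $\sum_h|\psi_h|\le C\sqrt K$. Let $\rho=\gamma*\gamma$. Counting the pairs $(s,s')$ with $s'-s=k$ gives
$$EY_mY_{m+h}=\sum_k\gamma(k)\gamma(h-k)\big(m+O(K+|k|)\big)=m\rho(h)+O(K).$$
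The assertion follows from $\sum_mm\,w_b(m)=0$. $\square$

**Proof of Lemma 4.1 (iii).** We have
$$Q_b=b^{-3/2}\sum_{s,t,s',t'\ge0}w_b(s+t)\,\psi_{s'+t'-s-t}\,A_sA_{s'}B_tB_{t'},$$
and all contributing indices are less than $5b$. Consider a joint cumulant of $r\le4$ such statistics. Denote the indices of the $i$th by $s_{2i-1},t_{2i-1},s_{2i},t_{2i}$.

We apply the product theorem for cumulants (Brillinger, 1981, Theorem 2.3.2). By independence, the cumulant is a sum over pairs $(\pi,\pi')$ of partitions of $\{1,\dots,2r\}$ without singletons. The blocks of $\pi$ carry cumulants of $A$, and those of $\pi'$ carry cumulants of $B$. The two partitions and the pairs $\{2i-1,2i\}$ must together connect $\{1,\dots,2r\}$.

Fix the lags $h_i=s_{2i}+t_{2i}-s_{2i-1}-t_{2i-1}$. Fix also the differences of the indices within each block, which we call offsets. One integer variable per block remains, subject to $r$ linear equations. In the associated homogeneous system, $s$ is constant on the blocks of $\pi$, $t$ is constant on the blocks of $\pi'$, and
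$$s_{2i-1}+t_{2i-1}=s_{2i}+t_{2i}=:m_i,\qquad i=1,\dots,r .$$
We claim that its solution space has dimension at most $r+1$.

Form the bipartite multigraph whose vertices are the blocks of $\pi$ and $\pi'$, and whose $j$th edge joins the two blocks containing $j$. Suppose it has $k$ components. The solutions with $m_1=\dots=m_r=0$ form a space of dimension $k$.

All degrees are at least two, so a component with a bridge has at least five edges. There are at most eight edges, so we can choose $k-1$ components without bridges. Each admits nonzero edge weights $\varepsilon_j$ that sum to zero at every vertex: take a generic combination of its cycles with alternating signs. This gives a relation $\sum_j\varepsilon_jm_{\lceil j/2\rceil}=0$.

These $k-1$ relations are linearly independent. Indeed, given a nonempty set of the chosen components, connectedness provides an $i$ such that exactly one of the edges $2i-1,2i$ lies in their union. Then $m_i$ occurs in exactly one of their relations. The dimension is therefore at most $k+r-(k-1)=r+1$.

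Now let $r=4$. A solution is determined by at most five of the block variables. At most three blocks consist only of indices of the two factors $Q_{b'}$, because at least one of these eight indices shares a block with an index of a factor $Q_b$. All other block variables take $O(b)$ values. There are thus $O(b^2b'^3)$ solutions, uniformly in lags and offsets.

Summing the cumulants over the offsets costs a constant, and summing over the lags costs $(\sum_h|\psi_h|)^4\le CK^2$. Division by $b^3b'^3$ proves (iii). $\square$

**Proof of Lemma 4.1 (ii).** Use the same expansion with $r=2$. The available partitions are $p_0=12|34$, $p_1=13|24$, $p_2=14|23$ and the single block. The pair $(p_0,p_0)$ is excluded.

Let $\Delta$ be $K$ plus the sum of the absolute offsets. By the weighted summability in Assumption 1, an error $O(\Delta bb')$ in the sum over the block variables contributes $O(K^2/b)$ to the covariance.

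*Case 1: $\pi'=p_0$.* Put $\overline w_b(s)=\sum_{m\ge s}w_b(m)$. This function is 2-Lipschitz, is bounded by $b$, and vanishes outside $(b,4b)$. Summation over the two block variables of $\pi'$ gives $\overline w_b(s_1+O(\Delta))\,\overline w_{b'}(s_3+O(\Delta))$. If the equations are solvable, all differences of $s_1,\dots,s_4$ are fixed and of size $O(\Delta)$. The sum over the remaining variable is then
$$\sum_s\overline w_b(s)\overline w_{b'}(s)+O(\Delta bb')=b^3\mathbf 1_{\{b=b'\}}+O(\Delta bb').$$
Here we used that $\overline w_b/b$ interpolates linearly between the values $0,-1,1,0$ at $b,2b,3b,4b$.

Now sum over the lags, the offsets and the three choices of $\pi$. The coefficient of the main term is (2.2) with $\varphi_h$ replaced by $\sum_k\psi_k\gamma(h-k)$. It equals $\tau^2(2\pi f\psi)$. The case $\pi=p_0$ gives the same amount, since (2.2) is invariant under time reversal.

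*Case 2: neither partition is $p_0$, and $b'\ge16b$.* Every block contains $1$ or $2$. Hence there are $O(b^3)$ solutions, and each satisfies $b'\le s_3+t_3\le10b+\Delta$. Solutions can exist only if $\Delta\ge b'/3$, so the sum is $O(\Delta b^2)$.

*Case 3: neither partition is $p_0$, and $b'=b$.* If $\pi=\pi'=p_1$ and the equations are solvable, the sum over the block variables is
$$\sum_mw_b(m)^2m^2+O(\Delta b^2)=40b^3+O(\Delta b^2).$$
Its coefficient is
$$\sum_{h,k,k'}\psi_h\psi_{h+k'-k}\rho(k)\rho(k')=\frac1{2\pi}\int\psi^2(2\pi f)^4d\lambda=\tfrac12\tau_1^2(2\pi f\psi).$$
The pair $(p_2,p_2)$ gives the same amount, since $\psi$ is even.

The pairs $(p_1,p_2)$ and $(p_2,p_1)$ have four variables and two independent equations. A pair containing the single block has either two variables, or three variables and a nontrivial equation. All of these have $O(b^2)$ solutions. Adding the cases proves (ii). $\square$

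**Proof of Theorem 4.2.** Let $\psi=\varphi/(2\pi f)$ and $\psi^K=\sum_{|h|\le K}\psi_h\cos(h\,\cdot)$, so that $Q_b(\psi)=Q_b(\psi^K)$. Since $f$ is positive and continuously differentiable, $\psi$ has bounded variation and $\psi_h=O(1/|h|)$. Thus $\psi^K$ is within $O(K^{-1/2})$ of the even part of $\psi$ in $L^2$, and
$$v(2\pi f\psi^K)=v(\varphi)+O(K^{-1/2}).$$

First suppose that the two ends are independent. For centered variables $Z,Z'$,
$$\mathrm{Cov}(Z^2,Z'^2)=2\,\mathrm{Cov}(Z,Z')^2+\mathrm{cum}(Z,Z,Z',Z').$$
By Lemma 4.1 and $b_j\ge2^K$, the average of the $(Q_{b_j}-EQ_{b_j})^2$ has mean $v(\varphi)+O(K^{-1/2})$ and variance $O(1/K)$. The means $EQ_{b_j}$ are $O(K^22^{-K/2})$. Applying the lemma also to $\cos(h\,\cdot)$, we obtain
$$\frac1K\sum_jQ_{b_j}(\psi)^2=v(\varphi)+O_P(K^{-1/2}),\qquad \frac1K\sum_j\sum_{|h|\le K}Q_{b_j}(\cos(h\,\cdot))^2=O_P(K).\tag{A.1}$$

These statements involve only the first and last $5b_K=o(n)$ observations. By absolute regularity, the joint law of the two segments is within $o(1)$ of the product law in total variation. So (A.1) holds for the actual series.

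Since $K\le\log n$ for large $n$, Assumption 2 gives $\|\widehat\psi-\psi\|_2=O_P(1/K)$. By the Cauchy–Schwarz inequality and (A.1),
$$\frac1K\sum_jQ_{b_j}(\widehat\psi-\psi)^2=O_P(K^{-2})\,O_P(K)=O_P(1/K).$$
The first part of (A.1) therefore also holds with $\widehat\psi$. Approximation by Riemann sums gives $\widehat\tau_1^2=\tau_1^2+O_P(1/\log n)$. This proves (i).

As $\tau^2>0$, the even part of $\varphi$ is nonzero, and so $\tau_1^2>0$. Conditionally, $V_n^*$ is a sum of independent centered variables whose third absolute moments add up to $O_P(n^{-1/2})$. The Berry–Esseen theorem gives
$$\sup_x|P^*(V_n^*/\widehat\tau_1\le x)-\Phi(x)|=O_P(n^{-1/2}).$$
Together with (i), this yields (ii), and (iii) follows.

For ratio statistics, the estimated weight differs from $\varphi_R$ by $O_P(1/\log n)$ uniformly. The bounds for $\widehat\psi$ and $\widehat\tau_1^2$ are unchanged, and so is the rest of the proof. $\square$

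The proof of Lemma 4.4 needs two auxiliary results. The first is algebraic.

Give the polynomials in $z_0,z_1,\dots$ the Fischer inner product, in which the monomials are orthogonal and $\|z^\alpha\|^2=\alpha!$. Multiplication by $z_s$ is adjoint to $\partial/\partial z_s$. We use three facts.

**(F1)** If the $U_s$ have degree at most $d$ in the variables $(z_s)_{s\in S}$, then
$$\Big\|\sum_{s\in S}z_sU_s\Big\|^2\le(d+1)\sum_{s\in S}\|U_s\|^2 .$$
This is dual to $\sum_{s\in S}\|\partial_sP\|^2\le(d+1)\|P\|^2$, which holds for $P$ of degree at most $d+1$ in these variables.

**(F2)** For a finitely supported sequence $(V_h)_{h\in\mathbb Z}$ of polynomials and either sign,
$$\sum_{t\in\mathbb Z}\Big\|\sum_{s=0}^{b-1}z_sV_{t\pm s}\Big\|^2\ge b\sum_h\|V_h\|^2 .$$
Indeed, for $\zeta=\sum_{s<b}e^{is\lambda}z_s$, the commutation relations give $\|\zeta U\|^2=b\|U\|^2+\|\zeta^*U\|^2$. Now apply Parseval's identity.

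**(F3)** Split a sequence $V$ as $\sum_{k=0}^dV^{(k)}$ according to the degree in a given set of variables. Let $J=J_1+J_2$, where $J_1$ preserves this degree and $J_2$ raises it by one. Suppose that, for some norm $|\cdot|$ and all $k$,
$$\|J_1V^{(k)}\|\ge c|V^{(k)}|,\qquad \|J_2V^{(k)}\|\le C|V^{(k)}| .$$
Then $|V|\le C'\|JV\|$, with $C'$ depending only on $c,C,d$. This follows by induction from $c|V^{(k)}|\le\|JV\|+C|V^{(k-1)}|$.

**Lemma A.1.** *Let $n\ge20(d+1)$. Let $V_h=V_{-h}$ be polynomials of degree at most $d$, with $V_h=0$ for $|h|\ge n$. There is $c_d>0$, depending only on $d$, such that*
$$\sum_{t=0}^{n-1}\Big\|\sum_{s=0}^{n-1}z_sV_{t-s}\Big\|^2\ge c_d\sum_h(n-|h|)\|V_h\|^2 .$$

**Proof.** *Step 1: a half-line inequality.* Let $b\ge1$, and let $(W_m)_{m\ge0}$ be finitely supported and of degree at most $d$ in $z_0,\dots,z_{b-1}$. We show by induction on $d$ that
$$\sum_{i\ge0}\Big\|\sum_{s<b}z_sW_{i+s}\Big\|^2\ge c_d'\sum_m\min(m+1,b)\|W_m\|^2,\tag{A.2}$$
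with $c_d'>0$ independent of $b$.

By expanding in the monomials of any other variables, we may assume that these are absent. Give a monomial $z^\alpha$ in the $m$th entry of a sequence the weight $m+\sum_ss\alpha_s$. The operator on the left preserves weights, and different weights are orthogonal. So we may assume that $W$ has a single weight $r$. Then $W_m=0$ unless $r-d(b-1)\le m\le r$.

If $r\ge(d+1)(b-1)$, the terms with $i<0$ would vanish. Hence (F2) gives (A.2) with constant one.

Otherwise put $b'=\lfloor r/(d+1)\rfloor+1<b$. Then $r\ge(d+1)(b'-1)$, and $m+1\le(d+1)b'$ on the support of $W$. Let $J_1$ and $J_2$ be the parts of the operator with $s<b'$ and with $b'\le s<b$. Split $W$ by its degree $k$ in the latter variables.

For $k=0$, the case just proved applies to $J_1$ with $b'$ in place of $b$. For $k\ge1$, which cannot occur if $d=0$, the induction hypothesis applies. Together with (F1), this gives
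$$\|J_1W^{(k)}\|^2\ge c\sum_m(m+1)\|W_m^{(k)}\|^2,\qquad \|J_2W^{(k)}\|^2\le(d+1)\sum_m(m+1)\|W_m^{(k)}\|^2,$$
with $c>0$ depending only on $d$. Now (F3) proves (A.2).

*Step 2: a local form of (F2).* Let $V$ be any finitely supported sequence of degree at most $d$, and put $U_t=\sum_{s<b}z_sV_{t\pm s}$. For $L\ge0$,
$$b\sum_{|h|\le L}\|V_h\|^2\le\sum_{|t|\le L+(2d+1)b}\|U_t\|^2.\tag{A.3}$$
Indeed, the weight $h\pm\sum_{s<b}s\alpha_s$ is preserved. Apply (F2) to the part of $V$ whose weights have modulus at most $L+db$. This part includes every entry with $|h|\le L$, and its image is supported in the range on the right.

*Step 3: short lags.* Return to the symmetric sequence $V$ of the lemma. Put
$$b=\Big\lfloor\frac{n}{20(d+1)}\Big\rfloor,\qquad U_t=\sum_{s<b}z_sV_{t-s},\qquad e^2=\sum_{t=0}^{n-1}\|U_t\|^2 .$$
The ratio $b/n$ is bounded below in terms of $d$. By (F1) and (F3), splitting by the degree in $z_b,\dots,z_{n-1}$, it suffices to prove for all symmetric $V$ that
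$$\sum_{|h|<n}\min(n-|h|,b)\|V_h\|^2\le Ce^2.\tag{A.4}$$

The sequence
$$Z_t=\sum_{s<b}z_sU_{t+s}=\sum_{s,s'<b}z_sz_{s'}V_{t+s-s'}$$
is even in $t$. For $0\le t\le n-b$ it involves only $U_0,\dots,U_{n-1}$. So (F1) gives $\sum_{|t|\le n-b}\|Z_t\|^2\le2(d+2)be^2$. Apply (A.3) first to $U$, which has degree at most $d+1$, and then to $V$. Since $(4d+5)b\le n/4$,
$$b\sum_{|h|\le3n/4}\|V_h\|^2\le2(d+2)e^2.\tag{A.5}$$

*Step 4: long lags.* Put $W_m=V_{n-1-m}$ for $0\le m\le n/2$, and $W_m=0$ otherwise. If $i+b-1\le n/2$, the $i$th term on the left of (A.2) is $\|U_{n-1-i}\|^2$. The other terms involve only lags $|h|\le3n/4$, and their sum is at most $Ce^2$ by (F1) and (A.5). Thus (A.2) controls the lags $|h|\ge n/2$. Together with (A.5), this proves (A.4). $\square$

The second auxiliary result rests on counting walks. Put $\delta_t=\min(t,n+1-t)+a_n$ for $t=1,\dots,n$. If $s\le t$ and $(s,t)$ has class $c$, then
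$$m_c\ge n-(t-s)\ge\max(s,n+1-t).$$
Counting also the pairs with difference $t-s-N$ gives $m_c\ge a_n$. Hence $m_c\ge(\delta_s+\delta_t)/4$.

Call $(s,t)$ a *$c$-step* if some pair $(s',t')$ with $|s-s'|\le\nu$ and $|t-t'|\le\nu$ has class $c$. Let $\overline E_c$ be the indicator matrix of the $c$-steps. It is symmetric, with at most $C$ ones in each row and at most $Cm_c$ ones in total. A *walk* is a sequence of consecutive steps, each labelled with its class. A walk of bounded length is determined, up to $C$ choices, by its labels and the position of one of its sites.

Each pair $(s,t)$ is a $c$-step for at most $C$ classes, and these satisfy $m_c\ge(\delta_s+\delta_t)/C$. Therefore
$$\sum_c\frac{(\overline E_c)_{st}}{m_c}\le H_{st}:=\frac{C}{\delta_s+\delta_t},\qquad \sum_c\frac{(\overline E_c)_{st}}{m_c^{3/4}}\le CH_{st}^{3/4}.$$
Hilbert's inequality states that the matrix $(1/(i+j))_{i,j\ge1}$ has operator norm $\pi$. Since $\delta_t$ takes each integer value at most twice, we obtain
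$$\|H\|_{\rm op}\le C,\qquad \sum_sH_{st}^2\le\frac C{\delta_t},\qquad \sum_sH_{st}^{3/2}\le\frac C{\sqrt{\delta_t}},\qquad (H^i)_{st}\le\frac{C_i}{\sqrt{\delta_s\delta_t}}\quad(i\ge1).\tag{A.6}$$
The last bound is immediate for $i=1$, and follows from the first two for $i\ge2$. Moreover,
$$\sum_t\delta_t^{-1}\le2\ell_n,\qquad \sum_{s,t}\max(\delta_s,\delta_t)^{-2}\le4\sum_t\delta_t^{-1}\le8\ell_n.\tag{A.7}$$

Define the Appell polynomials $\mathsf P_k$ of $q(X)$, which take values in the symmetric tensors, by
$$\frac{e^{\langle y,q\rangle}}{Ee^{\langle y,q(X)\rangle}}=\sum_{k\ge0}\frac{\langle y^{\otimes k},\mathsf P_k(q)\rangle}{k!}.$$
See Avram and Taqqu (1987) for background.

**Lemma A.2.** *In the setting of Lemma 4.4, $E\langle g,\mathsf P_k(q(X))\rangle^2\le C\|g\|^2$ for every symmetric tensor $g$ of order $k\le D$.*

**Proof.** Put $G(y)=\sum_cy_cE_c/\sqrt{m_c}$. The cumulant generating function of $q(X)$ is
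$$\Lambda(y)=\sum_{r\ge1}\frac{\operatorname{tr}\big((\Sigma G(y))^r\big)}{2r}.$$
The product of two Appell generating functions has expectation $\exp(\Lambda(y+y')-\Lambda(y)-\Lambda(y'))$. The second moment in question is therefore a bounded number of contractions of $g\otimes g$ with products of cumulant tensors, each of which meets both copies of $g$.

Operator norms multiply under tensor products. So it suffices to prove, for $r\le2D$, every nonempty proper subset $S\subset\{1,\dots,r\}$ and arbitrary tensors $g,g'$, that
$$\sum\big|g\big((c_i)_{i\in S}\big)\,g'\big((c_i)_{i\notin S}\big)\big|\prod_{i=1}^rm_{c_i}^{-1/2}\le C\|g\|\|g'\|.\tag{A.8}$$
The sum is over closed walks of length $r$ with labels $c_1,\dots,c_r$.

Put $\mu=\min_{i\in S}m_{c_i}$ and $\mu'=\min_{i\notin S}m_{c_i}$. The summand is the geometric mean of
$$g^2\,(\mu'/\mu)^{1/4}\prod_{i\notin S}m_{c_i}^{-1}\qquad\text{and}\qquad g'^2\,(\mu/\mu')^{1/4}\prod_{i\in S}m_{c_i}^{-1}.$$
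By the Cauchy–Schwarz inequality and symmetry, (A.8) follows if, for fixed labels in $S$,
$$\sum\mu'^{1/4}\prod_{i\notin S}m_{c_i}^{-1}\le C\mu^{1/4}.\tag{A.9}$$

Suppose that only one step lies outside $S$. The displacement of a $c$-step is $\pm c+O(1)$ modulo $N$, and the walk is closed. The remaining label therefore takes at most $C$ values. For each value there are at most $C\min(\mu,\mu')$ walks. Since $\min(\mu,\mu')\mu'^{-3/4}\le\mu^{1/4}$, (A.9) holds.

Suppose that at least two steps lie outside $S$. Take a maximal cyclic run of steps in $S$ that contains a step attaining $\mu$. This run can be placed in at most $C\mu$ ways. Each site occurs at most $C$ times as its start $t$ or its end $t'$.

The steps directly after and before the run are distinct and lie outside $S$. Bound $\mu'$ by the class size of the former. For a fixed placement, the sum over the rest of the walk is at most
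$$C\sum_{s,s'}H_{t's}^{3/4}\,\Pi_{ss'}\,H_{s't},$$
where $\Pi$ is a product of boundedly many matrices $H$ and $\overline E_c$. By (A.6), this is at most
$$C\delta_{t'}^{-1/4}\delta_t^{-1/2}\le C\big(\delta_{t'}^{-3/4}+\delta_t^{-3/4}\big).$$
The sum over all placements is at most $C\sum_{i\le C\mu}i^{-3/4}\le C\mu^{1/4}$. This proves (A.9). $\square$

**Proof of Lemma 4.4.** First let $T$ be homogeneous of degree $k$, and regard $T\circ q$ as a polynomial in variables $z_s$. If lag $h$ has class $c$, put $V_h=((\partial_cT)\circ q)/\sqrt{m_c}$. Then
$$\partial_t(T\circ q)=\sum_sz_sV_{t-s},\qquad \sum_h(n-|h|)\|V_h\|^2=\sum_c\|(\partial_cT)\circ q\|^2 .$$
Also $\sum_t\|\partial_t(T\circ q)\|^2=2k\|T\circ q\|^2$. Lemma A.1 gives $\sum_c\|(\partial_cT)\circ q\|^2\le C\|T\circ q\|^2$. After $k$ iterations,
$$\|\nabla^kT\|\le C\|T\circ q\|.\tag{A.10}$$

We now use induction on $D$, the case $D=0$ being trivial. Let $T_D=\langle g,q^{\otimes D}\rangle$, with $g$ symmetric, be the leading part of $T$. The component of $T(q(X))$ in the Wiener chaos of order $2D$ has norm $\|T_D(q(\Sigma^{1/2}z))\|$.

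The Fischer norm of a homogeneous polynomial is a fixed multiple of the Euclidean norm of its symmetric coefficient tensor. Since the spectrum of $\Sigma$ is bounded below by $1/2$, the chaos component has norm at least $2^{-D}\|T_D\circ q\|$. By (A.10), $\|g\|\le C\sigma(T)$.

Put $T^\circ=\langle g,\mathsf P_D\rangle$. The entries of $\nabla^jT^\circ$ are
$$\frac{D!}{(D-j)!}\,\big\langle g(c_1,\dots,c_j,\cdot),\mathsf P_{D-j}\big\rangle .$$
Lemma A.2 gives $E\|(\nabla^jT^\circ)(q(X))\|^2\le C\|g\|^2$ for all $j\ge0$. Hence $\sigma(T-T^\circ)\le C\sigma(T)$. As $T-T^\circ$ has degree less than $D$, the induction hypothesis completes the proof. $\square$

In the remaining proofs we use three standard facts about a polynomial $F$ of degree at most $d$ in $X\sim\mathcal N(0,\Sigma)$.

- The Hermite expansion gives $E\|\nabla^jF\|^2\le C_d\mathrm{Var}(F)$ for $j\ge1$.
- Hypercontractivity gives $\|F\|_{L^r}\le C_{d,r}\|F\|_{L^2}$ for $r<\infty$ (Janson, 1997, Chapter 5).
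- If $F\ne0$, then $P(|F|\le\varepsilon\|F\|_{L^2})\le Cd\,\varepsilon^{1/d}$ (Carbery and Wright, 2001).

**Proof of Proposition 4.5.** Let $G=G(y)$ be as in Lemma A.2, and put $\Gamma=\sum_{i\ge0}G(\Sigma G)^i$ for small $y$. Gaussian integration gives, for $v,x\in\mathbb R^n$,
$$Ee^{\langle v,X\rangle+\langle y,q(X+x)\rangle}=Ee^{\langle v,X\rangle+\langle y,q(X)\rangle}\cdot\exp\big(\tfrac12x^\top\Gamma x+x^\top\Gamma\Sigma v\big).$$
Apply $\mathcal D$ in $x$ at zero. The last factor becomes a sum over $t$, with weights $\beta_t$, of ten products. Each has one of the forms
$$\Gamma_{\cdot\cdot}\Gamma_{\cdot\cdot},\qquad \Gamma_{\cdot\cdot}(\Gamma\Sigma v)_\cdot(\Gamma\Sigma v)_\cdot,\qquad (\Gamma\Sigma v)_\cdot(\Gamma\Sigma v)_\cdot(\Gamma\Sigma v)_\cdot(\Gamma\Sigma v)_\cdot,$$
with all indices in $\{t,t+\nu\}$.

Expand this sum as $\sum_{j,k}\langle y^{\otimes j}\otimes v^{\otimes k},W_{j,k}\rangle$, where $j\ge2$ and $k\in\{0,2,4\}$. Comparing Taylor coefficients in $(y,v)$ shows that, for all polynomials $T$ and $F$,
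$$E\big[F(X)\,\mathcal D(T\circ q)(X)\big]=\sum_{j,k}E\big\langle(\nabla^jT)(q(X))\otimes\nabla^kF(X),W_{j,k}\big\rangle.\tag{A.11}$$
We claim that, for $j\le D$ and arbitrary tensors $g,g'$,
$$|\langle g\otimes g',W_{j,k}\rangle|\le C\sqrt{\ell_n}\,\|g\|\|g'\|.\tag{A.12}$$

Up to constants, the coefficients of a factor $\Gamma_{\cdot\cdot}$ are dominated by counts of closed walks at $t$. Those of a factor $(\Gamma\Sigma v)_\cdot$ are dominated by counts of walks from $t$ to the site indexing $v$. Each walk has at least one step, and each $c$-step carries the weight $m_c^{-1/2}$. There are boundedly many choices for the lengths of the walks, so we fix them.

Let $k=0$, and put
$$e_t^{(i)}(c_1,\dots,c_i)=(\overline E_{c_1}\cdots\overline E_{c_i})_{tt}\prod_{l=1}^im_{c_l}^{-1/2}.$$
The matrix entry here is bounded, so $\langle e_s^{(i)},e_t^{(i)}\rangle\le C(H^i)_{tt}$. By symmetry and (A.6), this inner product is at most $C/\max(\delta_s,\delta_t)$. Thus (A.7) gives
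$$\Big\|\sum_te_t^{(i)}\otimes e_t^{(j-i)}\Big\|^2\le C\sum_{s,t}\max(\delta_s,\delta_t)^{-2}\le C\ell_n,$$
which proves (A.12) in this case.

Let $k\in\{2,4\}$. We sum over $t$ and all the walks, evaluating $g$ at their labels and $g'$ at the endpoints of the $k$ open walks. By the Cauchy–Schwarz inequality,
$$\sum|gg'|\prod m_c^{-1/2}\le\Big(\sum g^2\delta_t^{-1}\Big)^{1/2}\Big(\sum g'^2\delta_t\prod m_c^{-1}\Big)^{1/2}.$$
Given $t$ and the labels, there are at most $C$ choices of walks. The first sum on the right is therefore at most $C\ell_n\|g\|^2$.

In the second sum, fix the endpoints. The closed walk (if $k=2$), or the first two open walks (if $k=4$), contribute at most $C/\delta_t$ by (A.6). The other two walks, with lengths $i,i'$ and endpoints $s,s'$, contribute at most
$$\sum_t(H^i)_{ts}(H^{i'})_{ts'}=(H^{i+i'})_{ss'}\le C .$$
So the second sum is at most $C\|g'\|^2$, and (A.12) is proved.

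Now take $F=\mathcal D(T\circ q)$ in (A.11). By (A.12) and Lemma 4.4, $\|F\|_{L^2}^2\le C\sqrt{\ell_n}\,\sigma(T)\|F\|_{L^2}$. $\square$

**Proof of Theorem 4.6.** Write $E_\Sigma$ for the conditional Gaussian expectation in (4.1). Let $F$ be smooth with derivatives of polynomial growth. Differentiating the Gaussian density gives $\partial E_\Sigma F/\partial\xi_t=\frac12E_\Sigma\partial_t\partial_{t+\nu}F$. By Itô's formula,
$$E_uF-E_0F=\frac18\int_0^uE\big[E_{\Sigma(r)}\mathcal D_rF\big]\,dr,\tag{A.13}$$
where $\mathcal D_r$ has the weights $\beta_t=\mathbf 1\{|\xi_t(r)|<1/2\}$.

Let $T_1,\dots,T_p$ be the polynomials defining $\mathcal E$, regarded as functions of $X$. Discard the constant ones, and scale the others to have variance one under $P_0$. They are then almost surely nonzero under every $P_u$.

The function $F=(T_i-E_0T_i)^4$ is a polynomial of degree at most $4D$ in $q$. Proposition 4.5 and hypercontractivity give
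$$|E_\Sigma\mathcal D_rF|\le C\sqrt{\ell_n}\,E_\Sigma F,\qquad E_0F\le C .$$
By (A.13) and Gronwall's inequality, $E_rF\le C$ for $r\le\ell_n^{-1/2}$. Let $\sigma_r$ be the sum of the conditional standard deviations of the $T_i$ given $\Sigma(r)$. It follows that $E\sigma_r^4\le C$ in this range.

Next let $F=g(T_1,\dots,T_p)$, where $g$ is smooth with bounded derivatives, and those of orders one to four are bounded by $L$. The chain rule expresses $\mathcal D_rF$ as $\sum_i(\partial_ig)\,\mathcal D_rT_i$ plus a sum over $t$ of further terms. Each of these is a derivative of $g$ times two, three or four derivatives of the $T_i$, each involving $\partial_t$ or $\partial_{t+\nu}$.

Conditionally on $\Sigma(r)$, each such derivative has $L^4$ norm at most $C\eta_t$, where
$$\eta_t=\sum_i\big(\|\partial_tT_i\|_{L^2}+\|\partial_{t+\nu}T_i\|_{L^2}\big),\qquad \sum_t\eta_t^2\le C\sigma_r^2 .$$
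Hölder's inequality and Proposition 4.5 give
$$|E_{\Sigma(r)}\mathcal D_rF|\le CL\big(\sqrt{\ell_n}\,\sigma_r+\sigma_r^2+\sigma_r^3+\sigma_r^4\big).$$
By (A.13),
$$|E_uF-E_0F|\le CL\,u\sqrt{\ell_n}.\tag{A.14}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $\omega\in\{-1,1\}^p$, let $\mathcal E_\omega$ be the event that $\omega_iT_i>0$ for all $i$. Apply (A.14) to $F=\prod_i\chi(\omega_iT_i/\varepsilon)$ with $0<\varepsilon\le1$. This gives
$$P_u(\mathcal E_\omega)\ge P_0(\mathcal E_\omega)-\sum_iP_0(|T_i|\le\varepsilon)-C\varepsilon^{-4}u\sqrt{\ell_n}.$$
Each $T_i$ has degree at most $2D$ in $X$, and $E_0T_i^2\ge1$. By the Carbery–Wright inequality, the sum is at most $C\varepsilon^{1/(2D)}$.

For $u>0$, take $\varepsilon=(u\sqrt{\ell_n})^{2D/(8D+1)}$. Up to null sets, both $\mathcal E$ and its complement are disjoint unions of at most $2^p$ events $\mathcal E_\omega$. Summing over each union proves the theorem. $\square$

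**Proof of Corollary 4.7.** Choose $\eta\in(0,1]$ so that the bound in Theorem 4.6 is at most $1/3$ whenever $u\sqrt{\ell_n}\le\eta$. By (4.2) and $\tau_1^2>0$, there is $c_1>0$ with $|\vartheta(u)-\vartheta(0)|\ge2c_1u$ on $[0,1]$.

Apply the theorem to the event $\{\widehat\vartheta\le(\vartheta(0)+\vartheta(u))/2\}$. For $u\sqrt{\ell_n}\le\eta$, it gives
$$P_0\big(|\widehat\vartheta-\vartheta(0)|\ge c_1u\big)+P_u\big(|\widehat\vartheta-\vartheta(u)|\ge c_1u\big)\ge\tfrac23 .$$
The choice $u=\eta\,\ell_n^{-1/2}$ proves (i).

Under the hypothesis of (ii), $\ell_n$ is bounded by some $\ell^*$ along a subsequence. The fixed value $u=\eta/\sqrt{\ell^*}$ then shows that consistency fails under $P_0$ or under $P_u$.

For ratio statistics, $\varphi_R=\varphi-\varphi_0$ on the whole family. So (4.2) becomes $\tau_2=2\varphi_\nu^2E\xi_0(u)^2$, and the same argument applies. $\square$
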